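# SPECTRAL-BOTTLENECK SEPARATION BY ELEMENTARY COUNTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feedback can reduce the number of product-Pauli settings needed to learn stabilizer constraints from exponential to polynomial. Anonymous (2027) establishes this under structural certificates, using positive association of random priorities and the multiplicative drift theorem. We give an elementary proof that invokes neither. A one-vertex induction shows that random greedy packing retains a useful set of proposals. Summing a score over rounds then gives both the adaptive upper bound and the nonadaptive lower bound. The proof covers the admission-robust theorem with no additional hypothesis and no loss in constants. We also simplify its GHZ instantiation: one argument handles all learned spans and improves the expected number of settings to $O(\log n)$.

## 1 INTRODUCTION

A product measurement reveals a Pauli relation only when its axes match all the nonidentity letters of that relation. Random axes therefore work well for sparse generators (Ouyang & Tomamichel, 2022; Leitch et al., 2026) and poorly when an essential relation has only heavy representatives. The main theorem of *Learning Stabilizer-Type Constraints with Adaptive Product Measurements* (Anonymous, 2027), hereafter *the source*, gives conditions under which feedback removes this bottleneck. It appears there as Theorem 1 and, with imperfect admission, as Theorem 3. We ask: *how much probability theory does this separation need?*

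**Retention within a round.** The learner scans proposed Pauli strings in random order and must keep a useful subset. The source introduces continuous priorities, constructs a sufficient event, applies a correlation inequality, and integrates each factor. We condition on the first proposal scanned. A bad first choice loses everything, but a good one removes competitors, and on average the gain covers the loss.

**Progress across rounds.** We assign the value $1/j$ to the step from $j$ missing dimensions to $j-1$. The total value is a harmonic number, and each round collects at least a fixed amount in expectation. This classical device (Karp et al., 1988) takes one line here. The same accounting handles the last dimension and the lower bound.

**Contributions.** **(1) Retention by induction.** We prove the source's product bound using only $\prod(1+x_i)\ge1+\sum x_i$ for $x_i\ge 0$. **(2) The full separation.** The rest of the proof uses only linear algebra and linearity of expectation. **(3) A simpler and stronger GHZ bound.** We remove the block partition and the separate analysis of early global relations.

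## 2 Problem Formulation: Recovering a Relation Space

Pauli strings on $n$ qubits are taken modulo phase, so they form a vector space over $\mathbb F_2$. The target $S$ is a subspace of commuting strings. A setting $s\in\{X,Y,Z\}^n$ *exposes* a string if it agrees with all its nonidentity letters.

The learner starts from $G_0=0$. In round $t=0,1,\ldots$, it chooses a setting $s_t$ and enlarges $G_t$ to $G_{t+1}$ by adding some exposed members of $S$. Thus extraction is *sound*: $G_t\subseteq G_{t+1}\subseteq S$. It is *complete* if every exposed member of $S$ is added. A relation is *admitted* in round $t$ if it belongs to $G_{t+1}$. The cost is
$$T=\inf\{t:G_t=S\},\qquad \mathbb ET=\sum_{t\ge0}\Pr(G_t\ne S).\tag{1}$$
We write $\Pr_t$ and $\mathbb E_t$ for conditioning on the learner's state before round $t$.

## 3 Method: The Two Acquisition Rules

Both rules are those of the source. *Random* draws every axis independently and uniformly in every round. *Production* proceeds as follows.

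1. From the stored generators of $G_t$, compute a list of Pauli strings, called *proposals*, supported on $A=\operatorname{supp}G_t$. The list may be empty.
2. Scan the list in uniformly random order. Retain a proposal unless it *conflicts* with one already retained, meaning that the two have different nonidentity letters at some site.
3. Use the letters of the retained proposals as axes. Draw all other axes independently and uniformly.

The main theorem holds for any rule in step 1. The source's particular compiler matters only for GHZ and is described in Appendix C.

## 4 Theory: Why Does Counting Suffice?

### 4.1 Retention: when a core survives the scan

A *core* $C$ is a set of pairwise nonconflicting proposals. A *blocker* is a proposal that conflicts with some member of $C$. Its *type* is the set $U\subseteq C$ of all members with which it conflicts. Let $b_U$ count the blockers of type $U$.

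**Lemma 1 (Core retention).** *The scan retains all of $C$ with probability at least*
$$\rho(C)=\prod_{\varnothing\ne U\subseteq C}\Big(1+\frac{b_U}{|U|}\Big)^{-1}.$$

This is the bound in the source's Proposition 2. Appendix A gives the new proof.

### 4.2 Bottlenecks: when feedback changes the scale

A *$(\rho,r)$-witness* is a relation
$$w=\sum_{q\in C}q+u\in S,$$
where the core $C$ is retained with probability at least $\rho$, and $u$ has weight at most $r$ and is supported outside $A$. By Lemma 1, the condition $\rho(C)\ge\rho$ suffices for retention. The witness has *admission rate* $\eta$ if, given the current state and its exposure, it is admitted with probability at least $\eta$.

Fix a codimension-one subspace $E<S$, the *skeleton*, of dimension $N\ge1$. Put
$$d_E(G)=N-\dim(E\cap G),\qquad B=\sum_{P\in S\setminus E}3^{-\operatorname{wt}(P)},\qquad h_N=\sum_{j=1}^N\frac1j\le1+\log N.$$

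**Theorem 1 (Admission-robust separation; Anonymous, 2027).** *Let $c_*,\rho_*,\rho_B,\eta_E,\eta_B>0$. Suppose that each state reachable by production, with span $G$, satisfies the following.*

*(i) If $d_E(G)>0$, then $E+G$ contains at least $c_*d_E(G)$ relations that are independent modulo $G$, each a $(\rho_*,r_*)$-witness with admission rate $\eta_E$.*

*(ii) If $G=E$, then $S\setminus E$ contains a $(\rho_B,r_B)$-witness with admission rate $\eta_B$.*

*Then*
$$\mathbb ET_{\rm prod}\le\frac{h_N}{\eta_Ec_*\rho_*3^{-r_*}}+\frac1{\eta_B\rho_B3^{-r_B}},\qquad \mathbb ET_{\rm Random}\ge\frac1B.$$

Since $N=d_E(0)$, replacing $h_N$ by $1+\log N$ gives the source's Theorem 3. Setting $\eta_E=\eta_B=1$ then gives its Theorem 1. If the two production denominators are inverse-polynomial and $B=e^{-\Omega(n)}$, production takes polynomially many settings in expectation and Random takes exponentially many. Appendix B gives the proof.

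### 4.3 GHZ: when one argument covers every span

For $\mathrm{GHZ}_n$ with $n\ge2$, take $E=\langle Z_iZ_j\rangle$ and $S=\langle E,X^{\otimes n}\rangle$.

**Proposition 1 (Logarithmic GHZ recovery).** *With the source's compiler and complete extraction,*
$$\mathbb ET_{\rm prod}\le9h_{n-1}+2,\qquad \mathbb ET_{\rm Random}\ge2(3/2)^n.$$
*More generally, if witnesses of the form $Z_iZ_j$ have admission rate $\eta_E$ and $X^{\otimes n}$ has admission rate $\eta_B$, then*
$$\mathbb ET_{\rm prod}\le\frac{9h_{n-1}}{\eta_E}+\frac2{\min(\eta_E,\eta_B)}.$$

The source's analysis gives $O(n)$ under complete extraction and $18n\eta_E^{-1}(1+\log(n-1))+2\eta_B^{-1}$ under imperfect admission. Appendix C gives the proof.

## 5 Discussion

**Proof takeaway.** The source's proof of the separation is short once its supporting results are granted. The simplification lies in removing those results, as Table 1 records.

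Table 1: **What each proof needs.**

| Step | Source | This paper |
|---|---|---|
| Core retention | Continuous priorities, a sufficient event, positive association, integration | Induction on the first proposal |
| Setting counts | Multiplicative drift theorem, two geometric waits | Sums of per-round scores |
| GHZ | Block-specific tableau calculation, block contraction, separate early-global branch | One description of the proposals, valid at every span |

## GUIDE TO THE SUPPLEMENTARY MATERIAL

Appendices A and B contain the entire proof of the main theorem. Appendix C treats GHZ, and Appendix D credits earlier ideas. No proof invokes a cited result.

## A Core Retention by Induction

**Proof of Lemma 1.** We induct on the number $k$ of proposals. The claim is trivial if $C$ is empty. Write $\rho=\rho(C)$, and let $b=\sum_Ub_U$ be the number of blockers.

Suppose the first proposal $v$ is one of the $k-b$ nonblockers. Then $v$ is retained. Delete it and everything that conflicts with it. The scan continues in uniformly random order on the remaining list, which contains $C\setminus\{v\}$.

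All blockers of types $U\ni v$ have been deleted, and surviving blockers keep their types. By induction, $C\setminus\{v\}$ is retained with conditional probability at least
$$\rho\prod_{U\ni v}\Big(1+\frac{b_U}{|U|}\Big)\ \ge\ \rho\Big(1+\sum_{U\ni v}\frac{b_U}{|U|}\Big).$$
For $v\notin C$, the product and sum are empty.

Now sum over the nonblockers $v$, each of which comes first with probability $1/k$. They include all of $C$, so each type $U$ occurs exactly $|U|$ times. Hence
$$\Pr(C\text{ is retained})\ge\frac\rho k\Big(k-b+\sum_Ub_U\Big)=\rho.\qquad\square$$

## B From One-Round Progress to the Separation

**Proof of Theorem 1.** Put $\alpha=\eta_Ec_*\rho_*3^{-r_*}$, $\beta=\eta_B\rho_B3^{-r_B}$, and $d_t=d_E(G_t)=\dim((E+G_t)/G_t)$.

*One round.* A $(\rho,r)$-witness is exposed whenever its core is retained and the axes outside $A$ match $u$. Those axes are uniform and independent of the scan. With admission rate $\eta$, the witness is therefore admitted with probability at least $\eta\rho3^{-r}$. (The same holds if the rate is conditioned on the larger event that some member of $w+G_t$ is exposed.)

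The admitted witnesses from (i) are independent elements of the kernel of the surjection $(E+G_t)/G_t\to(E+G_{t+1})/G_{t+1}$. Their number is thus at most $d_t-d_{t+1}$. Also, $d_t=0$ and $G_t\ne S$ together force $G_t=E$, where (ii) applies. Consequently,
$$\mathbb E_t[d_t-d_{t+1}]\ge\alpha d_t,\qquad \Pr\nolimits_t(G_{t+1}=S)\ge\beta\quad\text{if }d_t=0\text{ and }G_t\ne S.\tag{B.1}$$

*Production.* Give round $t$ the score $x_t=(d_t-d_{t+1})/d_t$, with $x_t=0$ if $d_t=0$. We have $x_t\le\sum_{d_{t+1}<j\le d_t}1/j$, so $\sum_tx_t\le h_N$ on every trajectory. Let $y_t$ be the indicator of $G_t\ne S=G_{t+1}$, so $\sum_ty_t\le1$. By (B.1),
$$\alpha\sum_t\Pr(d_t>0)\le\sum_t\mathbb Ex_t\le h_N,\qquad \beta\sum_t\Pr(d_t=0,\ G_t\ne S)\le\sum_t\mathbb Ey_t\le1.$$
Together with (1), these give
$$\mathbb ET\le h_N/\alpha+1/\beta.\tag{B.2}$$

*Random.* Let $z_t$ count the members of $S\setminus E$ exposed in round $t$, with $z_t=0$ once $G_t=S$. A fresh uniform setting exposes $P$ with probability $3^{-\operatorname{wt}(P)}$, so $\mathbb Ez_t=B\Pr(G_t\ne S)$. We may assume $\mathbb ET<\infty$. Recovery requires exposing a relation outside $E$, and therefore
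$$1\le\mathbb E\sum_tz_t=B\,\mathbb ET.\qquad\square$$

The passage from (B.1) to (B.2) applies to any nonincreasing sequence $d_t\in\{0,\ldots,N\}$ determined by the learner's state. We reuse it for GHZ.

## C The GHZ Instantiation

### C.1 The compiler and its proposals

The source's compiler (its Algorithm 2) builds a Clifford circuit $V$ on $A$ from independent generators of $G$. It takes each generator in turn, conjugated by the gates chosen so far, and does the following.

1. Choose a *pivot* $p$: a site not previously chosen at which the generator is nontrivial.
2. Turn the letter at $p$ into $Z$, using $H$ if it is $X$, $H_{YZ}$ if it is $Y$, and the identity if it is $Z$. Modulo phase, $H$ exchanges $X$ and $Z$, while $H_{YZ}$ exchanges $Y$ and $Z$ and fixes $X$.
3. Clear each other nonidentity letter $P$, at site $i$, with the gate $|+\rangle\langle+|_p\otimes I+|-\rangle\langle-|_p\otimes P_i$.

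The circuit sends each generator to $Z$ at its pivot. Call the nonpivot sites of $A$ *free*. The proposals are
$$q_f^X=V^\dagger X_fV,\qquad q_f^Z=V^\dagger Z_fV\qquad(f\text{ free}).$$
We omit the source's swaps, which only relabel sites, and its sign corrections, which act trivially modulo phase. The argument allows any generator order and any choice of pivots.

Set $\sigma_p=Z$ if step 2 uses $H$ at $p$, and $\sigma_p=X$ otherwise. In every case, that step sends $\sigma_p$ to $X$.

**Lemma 2 (Shape of the proposals).** *For $L\in\{X,Z\}$, the proposal $q_f^L$ is the unique string on $A$ that commutes with $G$ and has $L$ at $f$, $I$ at the other free sites, and $I$ or $\sigma_p$ at each pivot $p$.*

*Proof.* At a given point in the circuit, call a string *aligned* if its letter at each pivot $p$ lies in $\{I,\sigma_p\}$ when step 2 at $p$ is still to come, and in $\{I,X\}$ otherwise.

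Passing an aligned string through a gate, in either direction, preserves alignment and all free letters. For step 2, this is the definition of $\sigma_p$. For step 3, the string has $I$ or $X$ at the control $p$, so the gate either fixes it or multiplies it by $X_p$.

Running the circuit backward from $L_f$ shows that $q_f^L$ has the stated letters. It commutes with $G$ because $L_f$ commutes with every pivot $Z_p$. Conversely, run any string with the stated properties forward. Its image has $I$ or $X$ at each pivot and commutes with every pivot $Z_p$, so it equals $L_f$. $\square$

The only conflicts are therefore between $q_f^X$ and $q_f^Z$ for the same $f$, and the scan retains the earlier of each pair. Hence the nonpivot sites receive independent axes: uniform in $\{X,Z\}$ at free sites, and uniform in $\{X,Y,Z\}$ outside $A$.

### C.2 Progress at every span

**Proof of Proposition 1.** Fix $G\ne S$ and put $d=n-1-\dim G$. There are $d+1$ nonpivot sites $f_0,\ldots,f_d$, counting those outside $A$.

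*Suppose $d>0$.* Each of the $d$ relations $Z_{f_0}Z_{f_i}$, $1\le i\le d$, is exposed with probability at least $1/9$. They are independent modulo $G$. Indeed, a nontrivial product of them is a $Z$-string on a nonempty set of nonpivot sites. If it belonged to $G$, it would be supported in $A$ and so would involve a free site $f$. By Lemma 2 it would then anticommute with $q_f^X$, which is impossible for a member of $G$. The expected rank gain is thus at least $\eta_Ed/9$.

*Suppose $d=0$.* Then $A$ contains every site, because the members of $S$ avoiding a given site form a space of dimension only $n-2$. So $f=f_0$ is the only free site. If some pivot has $\sigma_p=Z$, Lemma 2 gives $q_f^Z=Z_pZ_f$. Otherwise it gives $q_f^X=X^{\otimes n}$. In either case, one of the two proposals lies in $S$. It lies outside $G$ because it anticommutes with the other proposal, and it is retained with probability $1/2$.

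Thus (B.1) holds for $d_t=\max(n-1-\dim G_t,0)$, with $\alpha=\eta_E/9$ and $\beta=\min(\eta_E,\eta_B)/2$. Equation (B.2) with $N=n-1$ gives the upper bound. Finally, $S\setminus E$ consists of $2^{n-1}$ strings of weight $n$, so the Random bound in Appendix B gives $\mathbb ET_{\rm Random}\ge3^n/2^{n-1}$. $\square$

This argument includes spans such as $\langle XXYY\rangle$, which can arise after one round and are not generated by pure-$X$ and pure-$Z$ strings.

## D Earlier Work and Attribution

**The separation.** The algorithm, the certificates, the product in Lemma 1, and the separation theorem are due to Anonymous (2027). The one-round estimate (B.1) also follows that paper's reasoning. We know of no other earlier proof of the theorem.

**Retention.** The positive association used in the source is the inequality of Harris (1960). For a one-element core, Lemma 1 is the familiar $1/(1+\deg v)$ estimate behind the bound of Caro (1979) and Wei (1981). Conditioning on the first vertex is a standard way to study greedy independent sets. We have not found it used to prove this product bound.

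**Counting rounds.** The harmonic score is the discrete form of the argument of Karp et al. (1988) and of the rescaling behind multiplicative drift (Doerr et al., 2012); see Lengler (2017) for a survey. It is especially short here because the missing rank is an integer that never increases. The lower-bound calculation is the usual proof of Wald's identity (Wald, 1944). We claim no novelty for these devices.

**Logical operators.** Lemma 2 is an analogue, for the source's elimination circuit, of the standard form of Gottesman (1997). Cowtan et al. (2025) observe that standard-form operators of different logical qubits agree wherever they overlap. We verify this structure for the source's compiler and use it to obtain the GHZ bound.

**Other learning problems.** Leitch et al. (2026) learn stabilizer codes from random product measurements. De Francesco (2026) separates adaptive from nonadaptive Pauli measurements for a promised family of graph states. Bittel et al. (2026) learn stabilizer states with adaptive single-copy measurements that may entangle qubits within a copy. Those results count copies for different learners, whereas Theorem 1 counts settings for the two rules of Section 3.
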